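# Sharp exponents for the number of designs in convex conditional-value-at-risk minimisation with parametric expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganesh and Nobile minimise the Conditional-Value-at-Risk (CVaR) of significance $\tau$ by computing two parametric expectations at each design. We determine, up to logarithmic factors, how many designs must be visited when these expectations are exact. We assume a convex output whose sensitivities are bounded by $G$ and $H$-Lipschitz, a quadratic penalty of modulus $\mu$, and a density bounded by $\rho$ at the optimal design only. Let $K=\rho G^2/((1-\tau)\mu)$. We give a linearly convergent algorithm that uses $\tilde O(1+\sqrt{H/\mu}+K^{1/3})$ designs per digit of accuracy, in any dimension. For $\tau\ge1/2$ and in large dimension, neither exponent can be improved, even by randomisation. For deterministic algorithms that use the sensitivities only through the gradient of the CVaR, the sharp order is instead $K^{1/2}$ for affine outputs with $1-\tau\le K^{-1/2}$. In that regime, parametric expectations are polynomially more informative than the gradients they were introduced to compute.

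**Keywords:** CVaR, Parametric Expectations, Optimisation Under Uncertainty, Oracle Complexity, Cutting Planes.

## 1 Introduction

In risk-averse design, every new design requires a new uncertainty quantification study of the underlying model. The number of designs visited is therefore a basic measure of cost. We study it for the penalised problem

$$
\mathcal J^*=\min_{z\in\mathbb R^d}\Big\{\mathcal J(z):=c_\tau(z)+\frac\mu2|z|^2\Big\},\tag{1}
$$

where $c_\tau(z)$ is the CVaR of a random output $Q(z)$, and the reference design is the origin. Write $\alpha=1-\tau$. Building on [3, 13], Ganesh and Nobile [9] approach (1) through the parametric expectations

$$
\Phi(\theta;z)=\theta+\frac{\mathbb E[(Q(z)-\theta)^+]}{\alpha},\qquad
\Psi(\theta;z)=-\frac{\mathbb E[(Q(z)-\theta)^+\nabla Q(z)]}{\alpha}.\tag{2}
$$

The function $\Phi(\cdot;z)$ attains its minimum $c_\tau(z)$ at the $\tau$-quantile $q_\tau(z)$ [19]. For atomless outputs, $\nabla c_\tau(z)=\partial_\theta\Psi(q_\tau(z);z)$.

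The algorithm of [9] estimates both functions by multi-level Monte Carlo, minimises in $\theta$, and takes a gradient step in $z$. For a $\mu$-strongly convex objective with $L$-Lipschitz gradient, its analysis gives order $L/\mu$ designs per digit. If the output has density $\rho$ and sensitivities of size $G$, the curvature of $c_\tau$ can reach $\rho G^2/\alpha$, even when $Q$ is affine. The resulting bound is of order

$$
K:=\frac{\rho G^2}{\alpha\mu},
$$

and standard acceleration [18] lowers it to $\sqrt K$. We ask how far it can be lowered by any use of (2).

Smoothing and sampling methods for risk-averse problems are developed in [2, 4, 12]. The closest complexity results concern other forms of information. With finitely many scenarios whose gradients are individually available, the method of Lan and Zhang [14] needs $O(\sqrt{H/\mu})$ rounds per digit for $H$-smooth outputs. Liu et al. [15] prove a sharp cube-root law for quadratics whose Hessian has bounded trace. Their non-quadratic bounds are weaker and require a Lipschitz Hessian.

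For a maximum of affine functions over a ball, Karmarkar, O'Carroll and Sidford [10] reach accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, matching the deterministic lower bound of [11]. The same exponent was obtained earlier with linear system solves [7]. These last bounds do not exploit a density and do not give linear convergence for (1).

We make three contributions. First, we give an algorithm that uses $\tilde O(1+\sqrt{H/\mu}+K^{1/3})$ designs per digit for nonlinear convex outputs. The density is bounded only at the minimiser, so the curvature of $\mathcal J$ can be arbitrarily large elsewhere. Second, we prove that both exponents are optimal for $\tau\ge1/2$, including for randomised algorithms. Third, we show that deterministic algorithms restricted to the information used by the iteration of [9] have sharp exponent $1/2$ in $K$, for affine outputs with $\alpha\le K^{-1/2}$. Throughout, the expectations are exact, and we count designs rather than samples or arithmetic operations.

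Several ingredients come from earlier work. Learning curvature from failed smoothness tests, and tying each iterate to earlier ones on several time scales, are ideas from [10]. Searching between the best point and the centre of a localisation set is used in [6]. Our dyadic summation is that of the Rademacher–Menshov inequality. The lower bounds adapt the Gaussian conditioning of [5] and the resisting oracle of [17].

Section 2 states the results. Section 3 presents and analyses the algorithm, Section 4 proves its optimality, and Section 5 treats gradient information. Technical lemmas are proved in the appendices.

## 2 Problem formulation

Fix $\tau\in(0,1)$, $\mu,G>0$, $H\ge0$ and $\rho\in(0,\infty]$. Algorithms know these parameters.

**Assumption 1.**

1. For every $z$, the random variable $Q(z)$ is integrable and has no atoms.
2. Almost surely, $z\mapsto Q(z)$ is convex and differentiable, and $Y_z:=\nabla Q(z)$ is $H$-Lipschitz with $|Y_z|\le G$.
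3. At the minimiser $z^*$ of (1), $Q(z^*)$ has a density bounded by $\rho$. For $\rho=\infty$ this condition is void.

We compare two oracles. Queried at a design $z$:

- the *parametric oracle* returns the functions $\Phi(\cdot;z)$ and $\Psi(\cdot;z)$ on $\mathbb R$;
- the *gradient oracle* returns the function $\Phi(\cdot;z)$ and the vector $\nabla c_\tau(z)$.

With exact expectations, the iteration of [9] uses only the gradient oracle.

A design is *$\varepsilon$-optimal* if $\mathcal J(z)\le\mathcal J^*+\varepsilon$. For $0<\varepsilon<G^2/\mu$, set

$$
K_\varepsilon=\min\Big\{K,\frac{G^2}{\mu\varepsilon}\Big\},\qquad
\mathcal N=1+\sqrt{H/\mu}+K_\varepsilon^{1/3},\qquad
n_\varepsilon=\Big\lceil\log_2\frac{G^2}{\mu\varepsilon}\Big\rceil .
$$

The letter $C$ denotes absolute constants.

**Theorem 2.1.** *Under Assumption 1, in any dimension, a deterministic algorithm finds an $\varepsilon$-optimal design with at most*

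$$
C\,\mathcal N\log^{7/3}(e\mathcal N/\alpha)\,n_\varepsilon
$$

*queries to the parametric oracle.*

**Theorem 2.2.** *Let $\tau\ge1/2$. Suppose that a randomised algorithm makes at most $N$ queries to the parametric oracle. Suppose that its output is $\varepsilon$-optimal with probability at least $1/2$ on every instance of Assumption 1 in dimension $40(N+1)$. Then*

$$
N+1\ge K_\varepsilon^{1/3}/750 .
$$

*This holds already for affine outputs whose density is bounded by $\rho$ at every design. If $H\varepsilon\le G^2$, then also $N+1\ge\sqrt{H/\mu}\,/3200$.*

**Theorem 2.3.** *Consider deterministic algorithms using the gradient oracle.*

*(a) If $N$ queries give an $\varepsilon$-optimal design for every affine instance of Assumption 1 in dimension $2(N+1)$, then*

$$
N+1>\min\big\{\sqrt{K_\varepsilon/32},\ 1/(2\alpha)\big\}.
$$

*(b) Under Assumption 1 with $\rho<\infty$, in any dimension, $C\big(1+H/\mu+\sqrt{K\log(2+K)}\big)n_\varepsilon$ queries suffice.*

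**Remark 1.** For $\varepsilon\le\alpha/\rho$ we have $K_\varepsilon=K$, so Theorem 2.1 gives linear convergence. Conversely, let $\tau\ge1/2$ and suppose that an algorithm guarantees error $(G^2/\mu)e^{-N/N_0}$ after $N$ queries. Theorem 2.2 with $\varepsilon=\alpha/\rho$ forces $N_0=\Omega(K^{1/3}/\log K)$ as $K\to\infty$. This also limits any convergence theorem that, like [9, Theorem 3.1], assumes only an upper bound on the estimation error, because exact values satisfy such a bound.

## 3 Optimisation algorithm based on parametric expectations

We write $\|\cdot\|$ for the $L^2$ norm of a random variable or vector, and $\|\cdot\|_*$ for the sum of the singular values of a matrix. Let $|v|_B^2=v^TBv$ and $\ell=\log(e/\alpha)$.

For $\delta>0$ and $\varphi(u)=\log(1+e^u)$, define the smoothed objective (compare [12])

$$
f(z)=\min_\theta\Big\{\theta+\frac\delta\alpha\,\mathbb E\,\varphi\Big(\frac{Q(z)-\theta}\delta\Big)\Big\}+\frac\mu2|z|^2 .\tag{3}
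$$

Let $\theta_z$ be the minimiser, $u_z=(Q(z)-\theta_z)/\delta$ and $s_z=\varphi'(u_z)\in(0,1)$. Optimality of $\theta_z$ means that $\mathbb Es_z=\alpha$. Set

$$
g(z)=\frac{\mathbb E[s_zY_z]}\alpha+\mu z,\qquad
W_z=\sqrt{\min(s_z,1-s_z)}\;Y_z,
$$

$$
D(z',z)=f(z')-f(z)-\langle g(z),z'-z\rangle .
$$

One parametric query gives $f(z)$ and $g(z)$. Indeed, $\varphi(u)=\mathbb E(u-\xi)^+$ for a standard logistic variable $\xi$. The braces in (3) therefore equal $\mathbb E\,\Phi(\theta+\delta\xi;z)$, and $g(z)-\mu z$ is the derivative of $\theta\mapsto\mathbb E\,\Psi(\theta+\delta\xi;z)$ at $\theta_z$.

The weighted sensitivity $W_z$ describes the directions of large curvature at $z$. The next lemma bounds its size and its variation with $z$.

**Lemma 3.1.** *Under Assumption 1, the following hold.*

*(i) $f\ge\mathcal J$, $f$ is non-decreasing in $\delta$, and $f(z^*)\le\mathcal J^*+\min\{\ell\delta,\ \pi^2\rho\delta^2/(6\alpha)\}$.*

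*(ii) $D\ge0$, so $f$ is convex with subgradient $g$. Moreover,*

$$
\|W_z\|^2\le\frac{\alpha G^2}{\delta}\big(f(z)-\mathcal J^*\big),\qquad
\|W_z-W_{z'}\|^2\le\alpha\Big(\sqrt{2H}+\frac G{\sqrt\delta}\Big)^2D(z',z).
$$

*(iii) Let $\mathcal D=\langle g(z')-g(z),z'-z\rangle$ and $\bar H=(\sqrt{2H}+\sqrt\mu)^2$. There are a scalar random variable $a$ and a vector $e$ with*

$$
g(z')-g(z)=\mathbb E[aW_z]+e,\qquad
\|a\|\le2\sqrt{\frac{\mathcal D}{\alpha\delta}},\qquad
|e|\le\frac{G\mathcal D}\delta+\sqrt{\bar H\mathcal D}.
$$

*Proof.* See Appendix A. ∎

The algorithm runs in phases. A phase receives a number $\Delta>0$ and sets

$$
\delta=\max\Big\{\frac\Delta{4\ell},\sqrt{\frac{\alpha\Delta}{7\rho}}\Big\},\qquad
M=\sqrt{\frac\Delta\delta}\Big(\sqrt{2H}+\frac G{\sqrt\delta}\Big).
$$

Lemma 3.1(i) gives $f(z^*)\le\mathcal J^*+\Delta/4$. The phase starts from a point $x_0$ with $f(x_0)\le\mathcal J^*+\Delta$. By strong convexity of $\mathcal J$, every point satisfying this inequality lies within $R=\sqrt{2\Delta/\mu}$ of $z^*$.

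Let $T=2^k$, $k\in\mathbb N$, be the smallest power of two with

$$
3(k+3)\sqrt T\,M+T\sqrt{\bar H}\le\frac{T^2\sqrt\mu}{3000}.\tag{4}
$$

In particular $T\ge3000$. Set

$$
\eta=\frac{2\Delta}T,\qquad\lambda=\frac{\mu T^2}{300^2},\qquad\sigma^2=\frac{40\Delta}{\mu T}.
$$

For $t\ge1$, let $\pi(t)$ be $t$ minus the largest power of two dividing $t$.

**Algorithm 1 (one phase).** Start with $b_0=x_0$, $P=\mathbb R^d$ and $B=\lambda I$. For $t=1,\dots,T$, do the following.

1. Let $c_t$ be the mean of $N(x_0,\sigma^2I)$ conditioned on $P$.
2. In the triangle with vertices $b_{t-1},c_t,x_{\pi(t)}$, find $x_t$ such that, with $g_t=g(x_t)$,
$$
f(x_t)\le f(b_{t-1}),\qquad\langle g_t,v-x_t\rangle\ge-\Delta/T\quad\text{for each vertex }v.\tag{5}
$$
3. If $|g_t|_{B^{-1}}\le2\sqrt\eta$, take a **cut step**: replace $P$ by $P\cap\{u:\langle g_t,u-c_t\rangle\le0\}$ and set $b_t=x_t$.
4. Otherwise, let $p_t=-\sqrt\eta\,B^{-1}g_t/|g_t|_{B^{-1}}$, $g_t'=g(x_t+p_t)$ and $\mathcal D_t=\langle g_t'-g_t,p_t\rangle$.
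   - If $\mathcal D_t\le\eta$, take a **descent step**: set $b_t=x_t+p_t$.
   - If $\mathcal D_t>\eta$, take a **metric step**: set $b_t=x_t$ and $y_t=\sqrt\eta\,(g_t'-g_t)/\mathcal D_t$, and add $y_ty_t^T$ to $B$.

Return $b_T$.

In a descent step, $\langle g_t,p_t\rangle<-2\eta$. Convexity then gives

$$
f(b_t)\le f(x_t)+\langle g_t',p_t\rangle\le f(x_t)-\eta.\tag{6}
$$

Hence $f$ is non-increasing along $x_0,x_1,b_1,x_2,b_2,\dots$

### 3.1 Convergence analysis

The first lemma counts cuts without reference to the dimension. The second bounds the cost of step 2.

**Lemma 3.2.** *Let $P_1=\mathbb R^d$ and $P_{i+1}=P_i\cap\{u:\langle a_i,u-c_i\rangle\le0\}$, where $c_i$ is the mean of $N(x_0,\sigma^2I)$ conditioned on $P_i$. Then $|c_i-x_0|\le\sigma\sqrt{2i}$. If $\langle a_i,c_i-z^*\rangle\ge1$ for $i=1,\dots,n$, then*

$$
0.4\,n\le\frac{|z^*-x_0|^2}{2\sigma^2}+\frac12\log\det\Big(I+4\sigma^2\sum_{i\le n}a_ia_i^T\Big).
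$$

**Lemma 3.3.** *A point satisfying (5) can be found with $C\log T$ queries.*

Both are proved in Appendix B. We also use two matrix inequalities:

$$
\log\det(I+AA^T)\le\|A\|_*,\qquad
\big\|(\mathbb E[a_tW])_{t\in I}\big\|_*\le\|W\|\Big(\sum_{t\in I}\|a_t\|^2\Big)^{1/2}.\tag{7}
$$

The first follows from $\log(1+x^2)\le x$ for $x\ge0$. In the second, the matrix with columns $\mathbb E[a_tW]$ is a product of two Hilbert–Schmidt operators whose norms are the two factors on the right.

The main estimate says that the curvature met during a whole phase is concentrated in few directions, although $W_{x_t}$ changes with $t$.

**Proposition 3.1.** *Let $S$ be the matrix whose columns are the vectors $y_t$ from the metric steps. Then*

$$
\|S\|_*\le3(k+3)\sqrt T\,M+T\sqrt{\bar H}.
$$

*Proof.* Since $\mathcal D_t>\eta$, Lemma 3.1(iii) gives

$$
y_t=\mathbb E[a_tW_{x_t}]+e_t,\qquad\|a_t\|\le\frac2{\sqrt{\alpha\delta}},\qquad|e_t|\le\frac{G\sqrt\eta}\delta+\sqrt{\bar H}.
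$$

The columns $e_t$ contribute at most $\sum_t|e_t|\le\sqrt{2T}M+T\sqrt{\bar H}$ to $\|S\|_*$.

Put $V_u=W_{x_u}-W_{x_{\pi(u)}}$. Then $W_{x_t}=W_{x_0}+\sum_uV_u$, where $u$ runs over the positive terms of $t,\pi(t),\pi(\pi(t)),\dots$. Lemma 3.1(ii) gives $\|W_{x_0}\|^2\le\alpha\delta M^2$. By (7), the term $W_{x_0}$ contributes at most $2\sqrt TM$.

For $0\le i\le k$, let $U_i$ be the set of odd multiples of $2^i$ in $[1,T]$. By (5),

$$
D(x_{\pi(u)},x_u)\le f(x_{\pi(u)})-f(x_u)+\Delta/T.
$$

The intervals $(\pi(u),u]$, $u\in U_i$, are disjoint, and the values $f(x_t)$ are non-increasing in $[\mathcal J^*,\mathcal J^*+\Delta]$. These divergences therefore sum to at most $2\Delta$ over $U_i$. Lemma 3.1(ii) yields

$$
\sum_{u\in U_i}\|V_u\|^2\le2\alpha\delta M^2 .
$$

For $u\in U_i$, the term $V_u$ occurs only in columns with $u\le t<u+2^i$. Also $|U_i|\le T/2^i$. By (7) and the Cauchy–Schwarz inequality, $U_i$ contributes at most

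$$
\frac{2\cdot2^{i/2}}{\sqrt{\alpha\delta}}\sum_{u\in U_i}\|V_u\|\le2\sqrt{2T}\,M.
$$

Adding the $k+1$ scales and the two earlier contributions proves the claim. ∎

**Proposition 3.2.** *Algorithm 1 returns a point with $f(b_T)\le\mathcal J^*+\Delta/2$.*

*Proof.* Suppose that $f(b_T)>\mathcal J^*+\Delta/2$. We count the steps of each kind.

*Descent steps.* By (6), there are at most $\Delta/(2\eta)=T/4$.

*Metric steps.* Let $\bar B=\lambda I+SS^T$ be the final metric. Proposition 3.1, (4) and (7) give

$$
\Gamma:=\log\det(\bar B/\lambda)\le\|S\|_*/\sqrt\lambda\le T/10 .
$$

In a metric step, $\langle y_t,p_t\rangle=\sqrt\eta=|p_t|_B$, so $|y_t|_{B^{-1}}\ge1$. The update thus at least doubles $\det B$. There are at most $\Gamma/\log2\le0.15\,T$ such steps.

*Cut steps.* Let $n$ be their number. By (5) and convexity,

$$
\langle g_t,c_t-z^*\rangle\ge f(x_t)-f(z^*)-\Delta/T\ge\Delta/5 .
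$$

Lemma 3.2 therefore applies with normals $5g_t/\Delta$. Let $A=100\sigma^2\Delta^{-2}\sum g_tg_t^T$, summed over the cut steps. Each of these has $|g_t|^2_{\bar B^{-1}}\le4\eta$, because the metric only increases. Monotonicity and concavity of $\log\det$ give

$$
\log\det(I+A)\le\log\det(\bar B/\lambda+A)\le\Gamma+\lambda\operatorname{tr}(\bar B^{-1}A)\le\frac T{10}+0.36\,n .
$$

As $R^2/(2\sigma^2)=T/40$, we obtain $0.4\,n\le T/40+T/20+0.18\,n$. Hence $n\le0.35\,T$.

The three counts add up to at most $0.75\,T$, a contradiction. ∎

*Proof of Theorem 2.1.* Start with $x_0=0$ and $\Delta=G^2/\mu$. Since $f(z)-\frac\mu2|z|^2$ is $G$-Lipschitz,

$$
f(0)\le f(z^*)+G^2/(2\mu)\le\mathcal J^*+\Delta.
$$

After each phase, halve $\Delta$ and restart from $b_T$. This decreases $\delta$ and hence $f$, so Proposition 3.2 supplies the hypothesis of the next phase. After $n_\varepsilon$ phases the design is $\varepsilon$-optimal.

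Every phase has $\Delta>\varepsilon$. Hence $\Delta/\delta\le4\ell$ and $G^2\Delta/\delta^2\le16\ell^2\mu K_\varepsilon$, which give

$$
M^2\le16\ell H+32\ell^2\mu K_\varepsilon\le48\ell^2\mu\mathcal N^3.
$$

Also $\bar H\le2\mu\mathcal N^2$. The least solution of (4) therefore satisfies $T\le C\mathcal N\log^{4/3}(e\mathcal N/\alpha)$. By Lemma 3.3, a phase uses at most $CT\log T$ queries. ∎

**Remark 2.** The proof does not use the absence of atoms. Within a phase, it uses the bound $G$ only at distance at most $8R$ from $z^*$. Proposition 3.2 thus also applies with a local value of $G$, for instance to convex quadratic outputs.

## 4 Lower bound for parametric expectations

We construct outputs for which the two functions in (2) reveal only one matrix-vector product. Below, $z^1$ denotes the first coordinate of $z$.

**Lemma 4.1.** *Let $n=40(N+1)$, and let $X\in\mathbb R^{n\times(n-1)}$ have independent standard Gaussian entries. If an algorithm outputs $\hat z$ after at most $N$ adaptive products $z\mapsto XX^Tz$, then $\hat z^1\le|X^T\hat z|$ with probability at least $0.97$.*

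*Proof.* Fix the random seed. By Gram–Schmidt orthogonalisation and padding, we may assume that the algorithm queries orthonormal vectors $q_1,\dots,q_{N+1}$ whose span contains $\hat z$.

Define orthonormal vectors $w_t\in\mathbb R^{n-1}$ recursively. Let $\Pi_t$ and $\Pi_t'$ project onto the orthogonal complements of $q_1,\dots,q_t$ and of $w_1,\dots,w_t$, and put

$$
\chi_t=|\Pi_{t-1}'X^Tq_t|,\qquad w_t=\Pi_{t-1}'X^Tq_t/\chi_t,\qquad\xi_t=\Pi_tXw_t.
$$

Then $X^Tq_t\in\operatorname{span}(w_1,\dots,w_t)$ and $Xw_t=\chi_tq_t+\xi_t$. Let $\mathcal F_t$ be generated by $X^Tq_i$ and $Xw_i$ for $i\le t$. It determines the first $t$ answers, and hence $q_{t+1}$.

We claim that, given $\mathcal F_{t-1}$, the block $\Pi_{t-1}X\Pi'_{t-1}$ is a standard Gaussian matrix between spaces of dimensions $n-t$ and $n-t+1$. This holds for $t=1$. Reveal the row of the block in direction $q_t$, and then the remaining part of its column in direction $w_t$. By rotation invariance, the rest is an independent standard Gaussian block, which proves the claim by induction. The same step shows that, given $\mathcal F_{t-1}$, $\chi_t^2$ is chi-squared with $n-t$ degrees of freedom, and $\xi_t$ is an independent standard Gaussian vector in the range of $\Pi_t$.

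Let $r_0$ be the first coordinate vector, and define

$$
a_t=\langle q_t,r_{t-1}\rangle/\chi_t,\qquad r_t=r_{t-1}-a_tXw_t.
$$

By induction, $r_t=\Pi_tr_{t-1}-a_t\xi_t$ lies in the range of $\Pi_t$. Using $\mathbb E\chi_t^{-2}=1/(n-t-2)$, we get

$$
\mathbb E[a_t^2\mid\mathcal F_{t-1}]\le\frac{|r_{t-1}|^2}{n-t-2},\qquad
\mathbb E[|r_t|^2\mid\mathcal F_{t-1}]=|r_{t-1}|^2+\frac{2\langle q_t,r_{t-1}\rangle^2}{n-t-2}.
$$

For $t\le n/40$ we have $n-t-2\ge0.9\,n$. Hence $\mathbb E|r_t|^2\le e^{1/18}$ and $\mathbb E\sum_ta_t^2\le e^{1/18}/36<0.03$. Finally, $r_{N+1}\perp\hat z$, so

$$
\hat z^1=\Big\langle X^T\hat z,\sum_ta_tw_t\Big\rangle\le|X^T\hat z|\Big(\sum_ta_t^2\Big)^{1/2}.
$$

Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.2.* Take $n$ and $X$ as in Lemma 4.1. For $\gamma>0$, let $b=\gamma/(400\mu n)$ and

$$
F(z)=\gamma\Big(\sqrt{b^2+|X^Tz|^2}-b-z^1\Big).
$$

In both constructions below, $c_\tau=F$ up to an additive constant.

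A coordinate of a uniform unit vector in $\mathbb R^n$ has density at most $\sqrt{n/(2\pi)}$, and mean absolute value $m\in[\sqrt{2/(\pi n)},1/\sqrt n]$. The kernel of $X^T$ is a uniformly distributed line. With probability at least $0.92$, it therefore contains a unit vector $v$ with $v^1\ge1/(10\sqrt n)$. Minimising along $v$ gives

$$
\min_z\Big\{F(z)+\frac\mu2|z|^2\Big\}\le-\frac{\gamma^2}{200\mu n}=-2\gamma b .
$$

On the event of Lemma 4.1, $F(\hat z)\ge-\gamma b$. An algorithm that sees only $N$ products with $XX^T$ thus has error at least $\gamma b$ with probability at least $0.89$.

The operator norm satisfies $\|X\|_{\rm op}\le3\sqrt n$ with probability at least $1-e^{-n/2}>0.99$ [8, Theorem II.13]. We therefore reach a contradiction whenever three conditions hold: the instance is admissible on this event, the oracle can be simulated from $XX^Tz$, and $\gamma b>\varepsilon$.

*The cube root.* Suppose that $6400n^3<K_\varepsilon$, and take $\gamma=G/(4n)$. Then

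$$
\gamma b=\frac{G^2}{6400\mu n^3}>\max\{\varepsilon,\alpha/\rho\}.
$$

Let $U=(U_0,U')$ be uniform on the unit sphere of $\mathbb R\times\mathbb R^{n-1}$, and let $V$ be uniform on $[0,5\gamma b/\alpha]$. Choosing the branch independently, define

$$
Q(z)=-\gamma(b+z^1)+
\begin{cases}
\dfrac\gamma m\big(bU_0+\langle X^Tz,U'\rangle\big)&\text{with probability }2\alpha,\\[1ex]
-V&\text{with probability }1-2\alpha.
\end{cases}
$$

This output is affine, and $|\nabla Q|\le\gamma(1+3\sqrt n/m)\le G$. Put $w=(b,X^Tz)$. The first branch has the law of $\gamma|w|U_0/m$. Its positive half is the upper $\alpha$-tail, so $c_\tau=F$. At every design, the density is at most

$$
2\alpha\,\frac m{\gamma b}\sqrt{\frac n{2\pi}}+\frac\alpha{5\gamma b}\le\frac\alpha{\gamma b}\le\rho .
$$

The law of $Q(z)$ depends on $X$ only through $|w|^2=b^2+\langle z,XX^Tz\rangle$. By spherical symmetry,

$$
\mathbb E\big[XU'\mid\langle w,U\rangle\big]=\frac{\langle w,U\rangle}{|w|^2}\,XX^Tz .
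$$

Both functions in (2) are thus determined by $z$ and $XX^Tz$. This contradiction shows that $6400n^3\ge K_\varepsilon$, which implies the first bound.

*The square root.* Suppose that $6400n^2<H/\mu$ and $H\varepsilon\le G^2$. Take $\gamma=G/(4\sqrt n)$ and $Q(z)=F(z)+V$, where $V$ is uniform with density at most $\rho$. Then $|\nabla Q|\le G$, and $\nabla Q$ has Lipschitz constant at most $9n\gamma/b=3600\mu n^2\le H$. The oracle depends on $X$ only through $F(z)$ and $\nabla F(z)$, which are determined by $z$ and $XX^Tz$. Finally,

$$
\gamma b=\frac{G^2}{6400\mu n^2}>\frac{G^2}H\ge\varepsilon.
$$

Hence $6400n^2\ge H/\mu$, which is the second bound. ∎

## 5 Optimisation with gradient information

### 5.1 Lower bound

In the next example, the relevant scenarios lie just below the quantile at each queried design. At the optimum they are spread out, so that the density there is small.

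*Proof of Theorem 2.3(a).* Let $n=N+1$, and suppose that $32n^2\le K_\varepsilon$ and $2\alpha n\le1$. Take orthonormal vectors $v_1,\dots,v_n\in\mathbb R^{2n}$ and a small $\nu>0$. Let $A$ and $V$ be independent and uniform on $[G/2,G]$ and $[0,1]$. There are $n$ groups of scenarios, each of probability $2\alpha$. In group $i$, set

$$
Q(z)=A\langle v_i,z\rangle-\nu(i+V).
$$

On the remaining event, let $Q$ be independent of $z$ and uniform on an interval below $-G^2/\mu$, with density at most $\rho/2$. Parts 1 and 2 of Assumption 1 hold.

To check part 3, first take $\nu=0$. Since $c_\tau$ is $G$-Lipschitz, the minimiser lies in the ball of radius $G/\mu$, where the remaining event does not affect $c_\tau$. By symmetry and uniqueness, the minimiser has the form $-r\sum_iv_i$. For $r\le0$ the objective is non-negative. For $r\ge0$, within this ball, it equals $-\bar ar+\mu nr^2/2$ for a constant $\bar a\in[G/2,G]$. Thus $r=\bar a/(\mu n)$, and the minimum is at most $-G^2/(8\mu n)$.

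Taking $\nu>0$ lowers the objective by at most $\nu(n+1)$ everywhere. By strong convexity, for small $\nu$ and uniformly in the choice of the $v_i$,

$$
\langle v_i,z^*\rangle\le-\frac G{4\mu n}\quad\text{for all }i,\qquad\mathcal J^*\le-\frac{G^2}{8\mu n}.
$$

In each group, $Q(z^*)$ then has conditional density at most $8\mu n/G^2$. Its total density is at most $16\alpha\mu n^2/G^2+\rho/2\le\rho$.

Now let $z_1,\dots,z_N$ be the queries and $z_n$ the output. On receiving $z_t$, choose $v_t$ orthogonal to $z_1,\dots,z_t$ and to $v_1,\dots,v_{t-1}$. At $z_t$, every group $i\ge t$ has $Q=-\nu(i+V)$. The law of $Q(z_t)$, and hence $\Phi(\cdot;z_t)$, does not depend on later choices.

Group $t$ forces $q_\tau(z_t)\ge-\nu(t+\frac12)$. The groups $i>t$ lie below this value and do not contribute to $\nabla c_\tau(z_t)$. All answers are therefore consistent with the final instance. At the output,

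$$
\mathcal J(z_n)-\mathcal J^*\ge\frac{G^2}{8\mu n}-\nu(n+1).
$$

This exceeds $\varepsilon$ for small $\nu$, because $\varepsilon\le G^2/(\mu K_\varepsilon)\le G^2/(32\mu n^2)$. ∎

### 5.2 Upper bound

*Proof of Theorem 2.3(b).* In this proof, let $s=\mathbf 1\{Q(z)\ge q_\tau(z)\}$, $Y=Y_z$ and $g=\mathbb E[sY]/\alpha+\mu z=\nabla\mathcal J(z)$. Stars denote values at $z^*$, so that $g^*=0$. Put $V=|Q^*-q_\tau(z^*)|$ and $m=\langle g,z-z^*\rangle$.

Let $d_Q=Q^*-Q-\langle Y,z^*-z\rangle\ge0$. Since $\mathbb Es=\mathbb Es^*=\alpha$, we have

$$
\mathbb E[(s-s^*)Q]\ge0,\qquad-\mathbb E[(s-s^*)Q^*]=\mathbb E[|s-s^*|V].
$$

Expanding $m=\langle g-g^*,z-z^*\rangle$ and using $\langle Y^*,z-z^*\rangle\le Q-Q^*$ gives

$$
m\ge\frac{\mathbb E[|s-s^*|V]}\alpha+\frac{\mathbb E[s\,d_Q]}\alpha+\mu|z-z^*|^2 .\tag{8}
$$

Smooth convexity gives $|Y-Y^*|^2\le2Hd_Q$ [18, Theorem 2.1.5]. By (8) and the Cauchy–Schwarz inequality,

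$$
\big|g-\mathbb E[(s-s^*)Y^*]/\alpha\big|\le\sqrt{\bar Hm}.\tag{9}
$$

Suppose that $\mathcal J(x_0)\le\mathcal J^*+\Delta$. Query $T$ successive means $c_t$ as in Lemma 3.2, with $\sigma^2=40\Delta/(\mu T)$, cutting each time with the gradient. Assume that none of these points is $\Delta/2$-optimal. Then $m>\Delta/2$ at each of them. Set

$$
\delta=\sqrt{\alpha\Delta/\rho},\qquad w=\max(V,\delta),\qquad W=w^{-1/2}\,\mathbf 1\{V\le T\delta\}\,Y^*.
$$

The density bound gives $\|W\|^2\le2\rho G^2(1+\log T)$. By (8),

$$
\mathbb E[|s-s^*|w]\le\alpha m+2\rho\delta^2\le5\alpha m,\qquad
\mathbb E[|s-s^*|\mathbf 1\{V>T\delta\}]\le\frac{\alpha m}{T\delta}.
$$

Taking $a=(s-s^*)\sqrt w/(\alpha m)$ in (9), we obtain

$$
\frac gm=\mathbb E[aW]+e,\qquad\|a\|^2\le\frac{10}{\alpha\Delta},\qquad|e|\le\frac G{T\delta}+\sqrt{\frac{2\bar H}\Delta}.
$$

Apply Lemma 3.2 with normals $g_t/m_t$, and then both inequalities in (7). This yields

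$$
0.375\,T\le\sigma\big\|(g_t/m_t)_{t\le T}\big\|_*\le\sqrt{40}\,\Big(6\sqrt{K(1+\log T)}+\sqrt{2T\bar H/\mu}\Big).
$$

The inequality fails for some $T\le C\big(1+H/\mu+\sqrt{K\log(2+K)}\big)$. For that $T$, the best queried point is $\Delta/2$-optimal. Repeat $n_\varepsilon$ times, starting from $x_0=0$ and $\Delta=G^2/\mu$. ∎

## 6 Conclusions

Under Assumption 1 and for $\tau\ge1/2$, the best dimension-independent linear rate available from exact parametric expectations costs $1+\sqrt{H/\mu}+K^{1/3}$ designs per digit, up to logarithms. For affine outputs with $1-\tau\le K^{-1/2}$, a deterministic method that reads the sensitivities only at the quantile loses a factor $K^{1/6}$, again up to logarithms. No choice of step size, momentum or metric removes this loss.

We have not determined the complexity of the gradient oracle for fixed $\tau$ as $K\to\infty$. Our lower bounds do not cover parametric expectations of second order, which a Newton method might use. It also remains open whether the optimal number of designs is compatible with optimal multi-level sampling cost.

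## Appendix A. Proof of Lemma 3.1

Primes denote values at $z'$, and we drop the subscript $z$. Let $r=\sqrt{\min(s,1-s)}$. We use

$$
\varphi(u)-u^+=\log(1+e^{-|u|})=-\log(1-r^2)\ge r^2.\tag{10}
$$

*(i)* The function $\delta\log(1+e^{-|x|/\delta})$ is positive and increasing in $\delta$. Its integral over $x\in\mathbb R$ is $\pi^2\delta^2/6$. This gives the first two claims and, on taking $\theta=q_\tau(z^*)$ in (3), the bound involving $\rho$.

Next, $\varphi(u)=su+\operatorname{ent}(s)$, where $\operatorname{ent}$ is the binary entropy. Hence

$$
f(z)-\frac\mu2|z|^2=\frac{\mathbb E[sQ]}\alpha+\frac\delta\alpha\,\mathbb E\operatorname{ent}(s).
$$

The first term equals $\theta+\mathbb E[s(Q-\theta)]/\alpha\le\Phi(\theta;z)$ for every $\theta$, so it is at most $c_\tau(z)$. By Jensen's inequality, the second is at most $\delta\operatorname{ent}(\alpha)/\alpha\le\ell\delta$.

*(ii)* Let $d_Q=Q'-Q-\langle Y,z'-z\rangle$. Smooth convexity gives $d_Q\ge0$ and $|Y'-Y|^2\le2Hd_Q$.

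Let $\beta=\varphi(u')-\varphi(u)-s(u'-u)$. This is the Kullback–Leibler divergence between the Bernoulli laws with means $s$ and $s'$. It dominates the squared Hellinger distance:

$$
\beta\ge h^2:=(\sqrt s-\sqrt{s'})^2+(\sqrt{1-s}-\sqrt{1-s'})^2 .
$$

Since $\mathbb Es=\alpha$, the thresholds cancel in $f(z')-f(z)$, and

$$
D(z',z)=\frac\delta\alpha\,\mathbb E\beta+\frac{\mathbb E[s\,d_Q]}\alpha+\frac\mu2|z'-z|^2\ge0.
$$

In particular,

$$
\mathbb Eh^2\le\frac\alpha\delta D(z',z),\qquad\mathbb E[s|Y'-Y|^2]\le2H\alpha D(z',z).\tag{11}
$$

By (10) and $c_\tau(z)\le\Phi(\theta_z;z)$, we have $f(z)-\mathcal J(z)\ge\delta\,\mathbb Er^2/\alpha$. This proves the bound on $\|W_z\|$. For the difference, write

$$
W_z-W_{z'}=r(Y-Y')+(r-r')Y',
$$

and use $r^2\le s$, $|r-r'|\le h$ and (11).

*(iii)* If $s\le1/2$, then $|s'-s|=|\sqrt{s'}-\sqrt s|(\sqrt{s'}+\sqrt s)\le h(2r+h)$. For $s>1/2$, the same bound follows from $1-s$ and $1-s'$. Thus $s'-s=\vartheta(2rh+h^2)$ with $|\vartheta|\le1$. Take

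$$
a=\frac{2\vartheta h}\alpha,\qquad e=\frac{\mathbb E[\vartheta h^2Y]}\alpha+\frac{\mathbb E[s'(Y'-Y)]}\alpha+\mu(z'-z).
$$

We have $\mathcal D=D(z',z)+D(z,z')\ge\mu|z'-z|^2$. The bound on $\|a\|$ follows from (11). Applying (11) in both orders, the three terms of $e$ are at most $G\mathcal D/\delta$, $\sqrt{2H\mathcal D}$ and $\sqrt{\mu\mathcal D}$ in norm. ∎

## Appendix B. Proofs of Lemmas 3.2 and 3.3

We use two classical results.

- **Grünbaum's inequality** [16, Lemma 5.12]. Under a log-concave probability density, every half-space containing the mean has mass at least $1/e$.
- **Anderson's inequality** [1]. If two centred Gaussian laws have covariances $\Sigma_1\preceq\Sigma_2$, the first gives at least as much mass as the second to every symmetric convex set.

*Proof of Lemma 3.2.* Let $\mathsf P=N(x_0,\sigma^2I)$. Grünbaum's inequality gives $\mathsf P(P_i)\ge e^{-i}$. By Jensen's inequality,

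$$
e^{\langle w,c_i-x_0\rangle}\le e^{i+\sigma^2|w|^2/2}\quad\text{for every }w.
$$

Taking $w=(c_i-x_0)/\sigma^2$ proves the first claim.

Under the additional hypothesis, every $a_i$ is non-zero. Applying Grünbaum's inequality to the discarded half-spaces gives $\mathsf P(P_{n+1})\le(1-1/e)^n$.

On the other hand, $P_{n+1}$ contains $z^*+E$, where $E=\{x:|\langle a_i,x\rangle|\le1\text{ for }i\le n\}$. Let $\xi\sim N(0,\sigma^2I)$ and $v=z^*-x_0$. Since $E$ is symmetric,

$$
\mathsf P(z^*+E)=e^{-|v|^2/(2\sigma^2)}\,\mathbb E\Big[\mathbf 1_E(\xi)\cosh\frac{\langle v,\xi\rangle}{\sigma^2}\Big]\ge e^{-|v|^2/(2\sigma^2)}\,\mathbb P(\xi\in E).
$$

Let $Z=(2\langle a_i,\xi\rangle)_{i\le n}$ have covariance $\Sigma$, and let $Z'\sim N(0,\Sigma(I+\Sigma)^{-1})$. Then

$$
\mathbb P(\xi\in E)\ge\mathbb E\big[e^{-|Z|^2/2}\mathbf 1\{|Z|_\infty\le2\}\big]=\det(I+\Sigma)^{-1/2}\,\mathbb P(|Z'|_\infty\le2).
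$$

The covariance of $Z'$ is at most $I$, so Anderson's inequality bounds the last probability below by $0.95^n$. Also $\det(I+\Sigma)=\det(I+4\sigma^2\sum_ia_ia_i^T)$. Compare the two bounds on $\mathsf P(P_{n+1})$, and use $\log(0.95/(1-1/e))>0.4$. ∎

*Proof of Lemma 3.3.* Let $\Lambda=\mu T^3$. Condition (4) implies $2M+\sqrt{\bar H}\le\sqrt\Lambda$.

We first establish a local bound. Let $f(x)\le\mathcal J^*+\Delta$, $|p|\le\sqrt{\Delta/\Lambda}$ and $\mathcal D=\langle g(x+p)-g(x),p\rangle$. Lemma 3.1(ii) and (iii) give

$$
\mathcal D\le|p|\big(\sqrt{\Lambda\mathcal D}+G\mathcal D/\delta\big).
$$

Since $G|p|/\delta\le M/\sqrt\Lambda\le1/2$, it follows that $\mathcal D\le4\Lambda|p|^2$. Therefore

$$
f(x+p)\le f(x)+\langle g(x),p\rangle+4\Lambda|p|^2 .\tag{12}
$$

Take $p$ of maximal length in the direction $-g(x)$. Since $f\ge\mathcal J^*$, we get $|g(x)|\le5\sqrt{\Lambda\Delta}$. For all admissible $p$, this gives

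$$
f(x+p)\le f(x)+9\sqrt{\Lambda\Delta}\,|p|.\tag{13}
$$

By Lemma 3.2, $|c_t-x_0|\le\sqrt{40}\,R$. The triangle therefore has diameter at most $9R\le13\sqrt{\Delta/\mu}$. Let $x^\dagger$ minimise $f$ on it. Then $f(x^\dagger)\le f(b_{t-1})\le\mathcal J^*+\Delta$.

Run the planar centre-of-gravity method in barycentric coordinates. Let $x_t$ be the best of the queried points and $b_{t-1}$. After $C\log T$ queries, either a minimiser has been found, or the remaining fraction of the area is below $T^{-18}$.

In the second case, shrink the triangle by the factor $T^{-9}$ about $x^\dagger$. Some point of this copy has been cut off. By convexity, the query responsible has a value no larger than the value at that point. In either case, (13) gives

$$
f(x_t)-f(x^\dagger)\le117\,T^{-15/2}\Delta\le\tfrac12T^{-6}\Delta .
$$

For a vertex $v$, apply (12) at $x_t$ with $p=T^{-5}(v-x_t)$. Since $f(x_t+p)\ge f(x^\dagger)$ and $T\ge3000$,

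$$
\langle g(x_t),v-x_t\rangle\ge-\frac\Delta{2T}-\frac{676\,\Delta}{T^2}\ge-\frac\Delta T .
$$

This proves (5). ∎
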